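# Probably Approximately Correct MAP Inference with an Untrusted Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Probably approximately correct (PAC) solvers for maximum a posteriori (MAP) inference draw samples, score them with a probability oracle, and stop once a better assignment should have appeared. A tiny error in the sampler can void their guarantee. We ask what it costs to make the certificate valid for *every* i.i.d. sampler. We give a capture–recapture policy with this property and prove that, when the sampler is in fact correct, it is optimal on every distribution up to an iterated logarithm. We also derive a formula for the optimal cost. At best, this cost is the geometric mean of the costs of trusting the sampler and of exhausting the probability mass. For samplers with random multiplicative errors on $N$ equally likely atoms, the cost climbs a staircase $N^{1/2},N^{3/4},N^{5/6},\dots$, whose steps we locate exactly.

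## 1 Introduction

A sampler has run for a long time without beating our best guess. Is the guess right, or is the sampler blind to the answer?

Shorvon, Mallmann-Trenn and Watson (2026) introduced PAC-MAP inference under the assumption that the sampler agrees exactly with the oracle. Their basic solver has two stopping rules. The *waiting rule* fires when a better atom would probably have been drawn already. The *residual rule* fires when too little mass remains unseen to hold a better atom. The first is fast, but relies entirely on the sampler. The second ignores where the draws came from, but can be exponentially slower.

Sampler and oracle may disagree when draws come from truncated or distilled models, from a third party, or from Markov chains, which those authors suggest as an extension. Small errors matter. Suppose the mode has mass $p^*$ and no other atom is nearly as good. A sampler that merely omits the mode is within total variation distance $p^*$ of the truth, yet it makes the waiting rule certify a wrong answer with probability one. We study how far one can improve on the residual rule without running this risk.

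We make four contributions. (1) We construct a certificate that is valid for every i.i.d. sampler. (2) We prove that it is nearly optimal on each distribution, against competitors tailored to that distribution and held to the same tolerance and confidence. (3) We characterize the optimal cost and the resulting tractability condition. (4) We determine how the cost grows when the sampler really is inexact. Sect. 2 gives definitions and earlier work, and Sect. 3 states the results. Sect. 4 works through examples, Sect. 5 discusses limitations, and Sect. 6 concludes.

## 2 Background

Let $P$ be a distribution on $\{0,1\}^n$ with pmf $p$, mode $q^*$ and modal mass $p^*$. Evidence and nuisance variables are absorbed into $p$. An *oracle* returns the normalized value $p(q)$. A *sampler* returns i.i.d. draws from an unknown distribution $R$ with pmf $r$. Independent runs of a Markov chain, with a common length and initialization, are an example. Throughout, $\varepsilon\in[0,1)$, $\delta\in(0,0.1]$, and

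$$\tau:=p^*/(1-\varepsilon),\qquad \ell:=\ln(1/\delta).$$

A *purely random* policy draws atoms, evaluates them with the oracle, and may stop and return one of them. It may use its own randomness. It *errs* if it returns $\hat q$ with $p(\hat q)<(1-\varepsilon)p^*$. We call it *robustly sound* if it errs with probability at most $\delta$ for every pair $(P,R)$. It may run forever when the sampler is bad. Policies are purely random unless stated otherwise.

Let $t^*(p)$ be the least $t$ such that some robustly sound policy stops within $t$ draws with probability at least $1/2$ when $R=P$. This policy may be designed with $p$ in mind.

Write $\hat p$ for the largest mass drawn and $\check p$ for the total mass not drawn. The waiting rule stops after $(1-\varepsilon)\ell/\hat p$ draws. The residual rule stops when $\hat p\ge(1-\varepsilon)\check p$.

A *batch of mean $m$* consists of $\mathrm{Poisson}(m)$ draws. The counts of the atoms in a batch are independent Poisson variables with means $mr(q)$.

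**Capture–recapture and testing.** Canonne and Rubinfeld (2014) studied access to a sampler and an oracle that agree. With exactly proportional sampling, Beretta and Tětek (2022) estimate the total weight of $N$ items to relative error $\tau$ in $\Theta(\sqrt N/\tau)$ draws. The same rate appears in testing $\chi^2$-closeness against Hellinger distance (Daskalakis et al., 2018, building on Acharya et al., 2015). These results anticipate our rate for a flat bulk of atoms.

Instance-dependent rates for identity testing are due to Valiant and Valiant (2017) and Blais et al. (2017). Their testers are given the whole reference pmf, which would already solve MAP. Their upper and lower bounds also hold at different tolerances, a gap that our Thm. 1 avoids.

That repeat captures give a *lower* bound on a population, however uneven the capture rates, is the insight of Harris (1959) and Chao (1987). Mao and Lindsay (2007) develop its higher-moment versions. We turn it into a finite-sample e-value (see Ramdas et al., 2023). Our lower bounds use mixtures (Paninski, 2008) and moment matching (Raskhodnikova et al., 2009; Wu and Yang, 2019).

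Herman and Rothblum (2022) consider the opposite allocation of trust, with reliable samples and unreliable claims about the distribution. Xu (2026) checks neural samplers by searching for modes, which can miss a mode that the search rarely reaches.

## 3 Robust PAC-MAP

### 3.1 Certificates for every sampler

Some assumption on the draws is needed to improve on the residual rule.

**Lemma 1** (Samplers with memory). *Suppose a policy errs with probability at most $\delta$ for every $p$ and every fixed sequence of draws. Then, on each such input, it stops before the residual rule with probability at most $\delta$.*

Proofs are collected in Appx. A. We now show that it is enough for the draws to be i.i.d.

**Recapture PAC-MAP.** Take two independent batches of mean $m$, with counts $X_q$ and $X'_q$. Let $S$ be the set of atoms they contain, and let $\check p=1-P(S)$. Fix in advance a number $a>0$ and put $\theta_q:=1-e^{-ap(q)}$. Also fix *scores* $f_q:\{0,1,\dots\}\to\mathbb R$ with $f_q(0)=1$ and $\theta_qf_q^2\le1$. Define

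$$E_q:=1-\theta_qf_q(X_q)f_q(X'_q),\qquad U:=\check p+\frac1a\Big(\ell-\sum_{q\in S}\ln E_q\Big).\tag{1}$$

For $a=\infty$, set $U:=\check p$.

**Lemma 2** (Recapture bound). *For every $P$ and $R$, we have $\Pr(q^*\notin S\text{ and }U<p^*)\le e^{-\ell}$.*

The two batches have the same law, so the product of scores has a square as its mean, and $\mathbb E E_q\le1$. The factors of the unseen atoms multiply to $e^{-a\check p}$, which we can compute because the oracle is normalized.

It remains to choose $a$ and the scores. Discard atoms of mass zero and put

$$\xi_q:=e^{mp(q)}-1,\qquad I_q(a):=\min\{\theta_q^2/\xi_q^2,\ \xi_q\sqrt{\theta_q}\}.$$

For every count $i\ge1$, let $f_q(i):=-w_q$, where

$$w_q:=\begin{cases}0,&\theta_q>1/4,\\ 1/\max\{\xi_q,2\sqrt{\theta_q}\},&\theta_q\le1/4.\end{cases}\tag{2}$$

The resulting policy is $\pi_{\mathrm C}$, for *capture*. It uses a sufficiently large absolute constant $K$.

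> **Algorithm 1: Recapture PAC-MAP, $\pi_{\mathrm C}$.** For rounds $j=1,2,\dots$:
>
> 1. Set $m=1.05^j$ and $\ell_j=\ln(2j(j+1)/\delta)$.
> 2. Draw a pilot batch of mean $m$, with set of atoms $S_0$.
> 3. Set $a_1=\inf\{a:\sum_{q\in S_0}(1+1/\xi_q)I_q(a)\ge K\ell_j\}$ and $a_2=K\ell_j(1-\varepsilon)/\max_{q\in S_0}p(q)$. Either is $\infty$ if its defining set is empty.
> 4. Draw two fresh batches of mean $m$. Compute (1) for $a_1$ and for $a_2$, with scores (2) and with $\ell_j$ in place of $\ell$.
> 5. If $\hat p\ge(1-\varepsilon)U$ for either value, return the heaviest atom drawn.

Write $G(t):=t\sqrt{1+\ln\ln(t+2)/\ell}$.

**Theorem 1** (Recapture PAC-MAP).

*(a) $\pi_{\mathrm C}$ is robustly sound.*

*(b) For every $p$, when $R=P$, it makes $O(G(t^*(p)))$ draws in expectation. The implied constant is absolute.*

Thus one policy, which knows nothing about $p$, competes with the best policy for each $p$. The ratio is constant whenever $\delta\le1/\ln(t^*+2)$.

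**Certification complexity.** List the positive masses as $p_1\ge p_2\ge\cdots$ and define

$$\Phi(m):=\min_{k\ge0}\bigg\{\frac1m\sqrt{\ell\sum_{i\le k}e^{-mp_i}}+\sum_{i>k}p_ie^{-mp_i}\bigg\},\qquad \Gamma(x):=\inf\{m>0:\Phi(m)\le x\}.$$

The function $\Phi$ measures the mass that $m$ draws cannot account for. Light unseen atoms count in full. Heavy unseen atoms count only through the square root of their number.

**Theorem 2** (Certification complexity). *There is an absolute $c>0$ such that, for every $p$ and with $T:=\Gamma(c\tau)+1/p^*$:*

*(a) $t^*(p)\ge\Gamma(80\tau)/30$.*

*(b) $t^*(p)=O(T)$.*

*(c) $\pi_{\mathrm C}$ makes $O(G(T))$ draws in expectation whenever $\chi^2(R\|P):=\sum_q(r(q)-p(q))^2/p(q)\le cp^*$.*

The tolerance in (c) has the best possible order, since omitting the mode gives $\chi^2=p^*/(1-p^*)$.

To compare with the two original rules, let $\Gamma_0(x)$ be the least $m\ge0$ at which the expected residual mass $\sum_ip_ie^{-mp_i}$ is at most $x$. Let $N(x)$ be the least number of atoms carrying mass at least $1-x$.

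**Corollary 2.1.** *For every $x>0$, we have $\Gamma(x)\le\Gamma_0(x)$ and $\Gamma(2x)\le\sqrt{\ell N(x)}/x$. Moreover,*

$$N(6x)\le\Gamma_0(2x)\le\Gamma(x)+x\,\Gamma(x)^2/\ell.$$

Up to constants, including those in the mass threshold, this has two consequences. First, when the residual time $\Gamma_0(\tau)$ exceeds the waiting time $\ell/\tau$, robust certification costs at least their geometric mean. Second, robust PAC-MAP is tractable exactly when polynomially many atoms carry all but order $\tau$ of the mass. Logarithmic min-entropy suffices for a trusted sampler, but no longer does here.

**Adaptive policies.** Oracle calls at undrawn atoms do not help when the support is sparse and its location is unknown. Suppose $p$ has $N$ atoms of positive mass and the labels in $\{0,1\}^n$ are permuted uniformly at random. Let $t$ be the median number of draws plus oracle calls of any robustly sound adaptive policy when $R=P$. If $t<2^n$ and $(t+1)N/(2^n-t)\le\delta/100$, then Thms. 1(b) and 2(a) hold with $t$ in place of $t^*$.

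### 3.2 Inexact samplers

Beyond the tolerance of Thm. 2(c), certification may still be possible with other scores. Fix $p^*,\varepsilon,\delta$. Let $p$ consist of the mode and $N$ atoms of mass $\beta=(1-p^*)/N$. The sampler multiplies each of these $N$ masses by an independent weight $W_q\sim F$ and renormalizes. Here $F$ is a law on $[0,\infty)$ with mean one and bounded, infinite support.

Let $t^*_F$ be the least median cost of a robustly sound policy that may know $F$ but not the weights. Define

$$\lambda_k:=\min\{\mathbb E\,g(W)^2:\ g\text{ a polynomial},\ \deg g\le k,\ g(0)=1\}.$$

This is the Christoffel function of $F$ at zero.

**Theorem 3** (Inexact PAC-MAP). *If $\lambda_k<\tau/(1-p^*)<\lambda_{k-1}$ for some $k\ge1$, then as $N\to\infty$,*

$$t^*_F=\Theta\big(N^{1-1/(2k)}\big).$$

This is the time at which atoms begin to appear $2k$ times. Collisions of odd order never mark a step. In particular, no range of tolerances has exponent $2/3$.

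## 4 Examples

The table gives orders of growth in $N$, for fixed $\delta$ and $\varepsilon\le1/2$.

| Distribution | Waiting time $\ell/\tau$ | Robust optimum $t^*$ | Residual time $\Gamma_0(\tau)$ |
|---|---|---|---|
| Uniform on $N$ atoms | $N$ | $N\log N$ | $N\log N$ |
| $p_i\propto(i+N)^{-2}$ for $i\le N^3$ | $N$ | $N^2$ | $N^3$ |
| One atom of mass $10^{-3}$, $N$ equal others | $1$ | $\sqrt N$ | $N$ |

Each value of $t^*$ follows from Thm. 2. In the first row, the expression defining $\Phi$ is concave in $k$, and both endpoints require $m\asymp N\log N$. In the second, the tail beyond $k$ has mass of order $N/k$. For $m\le N^{5/2}$ this forces $k=\Omega(N^2)$, and the first term of $\Phi$ then requires $m\asymp N^2$. In the third, $m=o(N)$ forces $k\asymp N$. The last two rows attain the geometric mean.

For Thm. 3, take $F$ uniform on $[0,2]$. Expanding in Legendre polynomials gives $\lambda_k=(k+1)^{-2}$. The cost is of order $N^{1/2}$, $N^{3/4}$ or $N^{5/6}$ when $\tau/(1-p^*)$ lies in $(1/4,1)$, $(1/9,1/4)$ or $(1/16,1/9)$, respectively.

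## 5 Discussion

The results have several limitations. The oracle must be exact and normalized. Draws must be independent, so a single Markov chain trajectory is not covered. We have not optimized constants or run experiments, and we do not know whether the iterated logarithm in Thm. 1 can be removed. For samplers far from $P$, soundness holds in full generality, but we determine the optimal cost only for the family in Thm. 3.

Our lower bounds treat the sampler as a black box. They do not apply if its own probabilities can be reliably evaluated, since importance weights then give a direct check on the mass it reaches.

## 6 Conclusion

A PAC-MAP certificate does not need a correct sampler. Independent draws and a normalized oracle are enough, because repeat captures bound the mass that the sampler might be hiding. We have given a policy that uses this evidence almost optimally on every distribution, and determined what it costs. Extending the certificate to a single reversible Markov chain is a natural next step.

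## A: Proofs

Implied constants are absolute, except in the proof of Thm. 3.

### Lemma 1 (Samplers with memory)

Fix a time $t$ at which $\hat p<(1-\varepsilon)\check p$. Define $p'$ by moving all the undrawn mass onto one undrawn atom. The first $t$ draws look the same under $p$ and $p'$, and under $p'$ any stop by time $t$ is an error. Such a stop therefore has probability at most $\delta$. Take the supremum over these $t$. ∎

### Lemma 2 (Recapture bound)

The case $a=\infty$ is immediate. Otherwise the $E_q$ are independent and nonnegative, with

$$\mathbb EE_q=1-\theta_q\big(\mathbb Ef_q(X_q)\big)^2\le1.$$

Put $Z_q:=-\ln E_q$. Every $q\notin S$ has $Z_q=ap(q)$, so

$$aU=\ell+\sum_qZ_q,\tag{3}$$

where the sum runs over all atoms. If $q^*\notin S$ and $U<p^*$, then $\prod_{q\ne q^*}E_q>e^\ell$. Markov's inequality completes the proof. ∎

### A tool for the lower bounds

**Lemma 3** (Concealment). *Run a robustly sound policy $\pi$ on a batch of mean $m_0$ from $P$. Mark some of the undrawn atoms at random, so that the pairs (count, mark) are independent across atoms, and the order of the draws and the coins of $\pi$ play no role. Let $q$ be marked with overall probability $u_q=1-v_q<1$, and let $Y$ be the total marked mass. Then*

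$$\Pr\big(\pi\text{ stops with }p(\hat q)<(1-\varepsilon)Y\big)\le\sqrt\delta\,\exp\Big(\tfrac12\sum_q\kappa_q\Big),$$

*where $\kappa_q:=u_q^2\mu_0^2v_q^{-1}e^{\mu_0/v_q}$ and $\mu_0=m_0p(q)$.*

**Proof.** Call the event $\mathcal E$. Consider a second experiment that marks each $q$ independently with probability $u_q$. Marked atoms get count zero, and unmarked atoms get Poisson counts with means $\nu=\mu_0/v_q$. The draws are presented in random order.

Given the marks, this is a batch from an i.i.d. sampler. Its oracle values agree with the pmf that moves all the marked mass onto one marked atom. For that pmf, $\mathcal E$ is an error. Hence $\mathcal E$ has probability at most $\delta$ in the second experiment.

For one atom, let $H$ and $H'$ be the laws of its outcome in the two experiments. Both give "marked" probability $u$. They give "unmarked with count $i$" probabilities $\mathrm{Poi}_{\mu_0}(i)-u\mathbf 1[i=0]$ and $v\,\mathrm{Poi}_\nu(i)$, respectively. Since $\nu-\mu_0=u\nu$,

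$$\sum\frac{H^2}{H'}=u+\frac{e^{u^2\nu}-2ue^{u\nu}+u^2e^\nu}{v}=1+\frac{u^2}{v}\sum_{i\ge2}\frac{\nu^i}{i!}(1-u^{i-1})^2.$$

As $1-u^{i-1}\le(i-1)v$, this is at most $1+u^2v\nu^2e^\nu=1+\kappa_q$. Multiplying over atoms and applying Cauchy–Schwarz gives $\Pr(\mathcal E)^2\le\delta\exp(\sum_q\kappa_q)$. ∎

We will use two numerical facts. If $\sum_q\kappa_q\le\ell/10$, the bound is at most $\delta^{0.45}<0.355$. Also, a batch of mean $10t$ has at least $t$ draws with probability above $0.99$, for every $t\ge1$. A policy attaining $t^*$ therefore stops within a batch of mean $10t^*$ with probability at least $0.49$.

### Theorem 1 (Recapture PAC-MAP)

**Soundness.** An error in round $j$ implies that $q^*$ is undrawn and $U<p^*$ for one of the two values of $a$. Condition on the pilot and apply Lemma 2. The total error probability is at most $\sum_j2e^{-\ell_j}=\delta$.

**From one round to the total cost.** Suppose that, for some $t\ge1$ and some absolute $C$, every round with

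$$m\ge Ct\sqrt{\ell_j/\ell}\tag{4}$$

stops with probability at least $0.1$, regardless of the past. If $m=yG(t)$ with $y\ge1$, then $j=O(\ln(t+2)+\ln y)$, so $t\sqrt{\ell_j/\ell}=O(G(t)\sqrt{1+\ln y})$. Thus (4) holds once $y$ exceeds an absolute constant. Since $0.9\cdot1.05<1$, the expected cost is $O(G(t))$.

It remains to verify this supposition for $t=t^*$ and $R=P$. We use $a=a_1$. The plan is to couple $U$ with a marked mass $Y\ge U$ that no competitor can rule out.

**The pilot.** Let $I(a)=\sum_qI_q(a)$, let $\hat I(a)$ be the sum in step 3, and put $L=K\ell_j$. Both functions are continuous and nondecreasing on $[0,\infty]$, and vanish at $0$.

Atom $q$ enters the pilot with probability $(1+1/\xi_q)^{-1}$. It then contributes at most $(1+1/\xi_q)\min\{\xi_q,\xi_q^{-2}\}\le2$. So $\hat I(a)$ has mean $I(a)$ and variance at most $2I(a)$.

Apply Chebyshev's inequality at $\sup\{a:I(a)\le L/2\}$ and, if it is finite, at $\sup\{a:I(a)\le2L\}$. For large $K$, with probability at least $0.99$,

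$$I(a_1)\le2L,\qquad\text{and either }a_1=\infty\text{ or }I(a_1)\ge L/2.\tag{5}$$

Condition on such a pilot.

**Three kinds of atom.** We drop the subscript $q$ and write $p=p(q)$ and $\mu=mp$. Note that $\xi\ge\mu e^{\mu/2}$. Call an atom *large* if $\theta>1/4$. Otherwise call it *medium* if $\xi\ge2\sqrt\theta$, and *small* if not.

For medium and small atoms, $\theta\le ap\le\frac43\theta$, and each of $\theta,\theta w,\theta w^2$ is at most $1/4$. For $|y|\le1/4$,

$$-\ln(1-y)\le y+y^2,\qquad|\ln(1-y)|\le\tfrac43|y|.\tag{6}$$

Medium atoms also satisfy

$$2\theta/\xi^2\le\tfrac12\min\{1,\xi^{-2}\}\le e^{-\mu}.\tag{7}$$

**The coupling.** Let $\pi$ attain $t^*$. Put $m_0=10t^*$ and $\sigma=m/m_0$, and take $C$ large enough that $\sigma\ge30$. Split the first fresh batch into independent batches of means $m_0$ and $m-m_0$, and run $\pi$ on the former.

We define marks $M\in\{0,1\}$, independently across atoms. For finite $a$, put $D=apM-Z$. We show that every atom has a variable $D'\le D$ with

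$$\mathbb ED'=\Omega(I_q),\qquad\mathbb ED'^2=O(I_q),\qquad\kappa_q=O(I_q/\sigma^2).\tag{8}$$

For medium and small atoms we take $D'=D$ and specify some $u\le e^{-\mu_0}$. If such an atom is absent from the batch given to $\pi$, we mark it with probability $ue^{\mu_0}$.

*Medium atoms.* Here $I_q=\theta^2/\xi^2$, $\mathbb Ef=0$ and $\mathbb Ef^2=1/\xi$. By (6), $\mathbb EZ\le I_q$ and $\mathbb EZ^2\le2I_q$. Take $u=2\theta/\xi^2$, which is allowed by (7). Then $apu\ge2I_q$ and $(ap)^2u\le I_q$, which gives the moment bounds. Since $v\ge1/2$,

$$\kappa_q\le\frac{8\theta^2}{\xi^4}\cdot\frac{\mu^2e^\mu}{\sigma^2}\le\frac{8I_q}{\sigma^2}.$$

*Small atoms.* Put $s=\xi w=\xi/(2\sqrt\theta)$. Then $w\ge1$, $\mu\le\xi\le s<1$, and $I_q\asymp\theta s$.

The variable $V=ap-Z$ vanishes if the atom is in neither batch. It equals $ap+\ln(1+\theta w)$ with probability $2\xi e^{-2\mu}$, and $ap+\ln(1-\theta w^2)$ with probability $\xi^2e^{-2\mu}$. Using $e^{-2\mu}\ge1/4$ and $\ln(1+y)\ge\frac78y$ on $[0,1/4]$,

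$$\mathbb EV\ge e^{-2\mu}\theta\big(\tfrac74s-\tfrac43s^2\big)\ge\frac{\theta s}{10},\qquad\mathbb EV^2\le2\xi(3\theta w)^2+\xi^2(3\theta w^2)^2\le7\theta s.$$

Take $v=s/30$, which is allowed because $v\ge\mu_0$. Then $D=V-ap(1-M)$ has mean at least $\theta s/20$ and second moment $O(\theta s)$. Finally, $\mu^2\le4\theta s^2$ gives $\kappa_q\le120e\,\theta s/\sigma^2$.

*Large atoms.* Put $\rho=1-e^{-\mu}$. Then $I_q\asymp\min\{\xi,\xi^{-2}\}\asymp e^{-2\mu}\rho$, and $Z=ap\,\mathbf 1[X=X'=0]$.

Mark the atom if $X=X'=0$, and with probability $e^{-\mu}$ if $X=0<X'$. Then $D\ge D':=\frac14\mathbf 1[M=1,\ X'>0]$, and this event has probability $e^{-2\mu}\rho$. Also $u=e^{-2\mu}(1+\rho)\le e^{-\mu}$, so $v\ge\rho$. Since $\mu/\rho\le1+\mu$,

$$\kappa_q\le4e^{-4\mu}\rho\,(1+\mu)^2e^{(1+\mu)/30}/\sigma^2=O(I_q/\sigma^2).$$

This proves (8). The marking of large atoms and the last bound also apply when $a=\infty$.

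**Comparison.** If $a=\infty$, all atoms are large and $Y\ge\check p=U$. Otherwise (3) gives $a(Y-U)=\sum_qD_q-\ell_j$. By (5), (8) and Chebyshev's inequality, $U\le Y$ with probability at least $0.99$, provided $K$ is large enough.

With $K$ fixed, $\sum_q\kappa_q=O(K\ell_j/\sigma^2)\le\ell/10$ once $C$ in (4) is large enough. By Lemma 3, with probability at least $0.49-0.36-0.01=0.12$, the policy $\pi$ stops and

$$\hat p\ge p(\hat q)\ge(1-\varepsilon)Y\ge(1-\varepsilon)U.$$

In that case $\pi_{\mathrm C}$ stops too. Allowing for the pilot, the round stops with probability above $0.1$. ∎

### Theorem 2 (Certification complexity)

**Lower bound.** Put $m_0=10t^*$, $m=3m_0$ and

$$J(y):=m^2\sum_ie^{-mp_i}\min\{p_i,y\}^2.$$

If $J(p^*)\le\ell$, take $y=p^*$. Otherwise choose $y$ with $J(y)=\ell$. Apply Lemma 3 with $u_i=\frac12e^{-mp_i}\min\{1,y/p_i\}$. Since $v_i\ge1/2$, we have $\sum_i\kappa_i\le J(y)/18\le\ell/18$.

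Any stop with $Y>\tau$ belongs to the event in that lemma, so $\Pr(Y\le\tau)\ge0.49-0.36$. On the other hand, $\operatorname{Var}Y\le\tau\,\mathbb EY$. If $\mathbb EY\ge20\tau$, Chebyshev's inequality would give $\Pr(Y\le\tau)<0.06$. Hence $\mathbb EY<20\tau$.

Let $k$ count the masses above $y$, and put $A=\sum_{i\le k}e^{-mp_i}$ and $B=\sum_{i>k}p_ie^{-mp_i}$. Then $2\mathbb EY=yA+B$. Either $A=0$, or $\ell=J(y)\le m^2y(yA+B)$. In both cases $\sqrt{\ell A}/m\le yA+B$. Thus $\Phi(30t^*)\le4\mathbb EY<80\tau$, which proves (a).

**A bound for one atom.** Write $r(q)=(1+b)p(q)$. For every finite $a$, we claim that

$$\mathbb EZ\le O(a)\big(e^{-\mu/2}\min\{p,a/m^2\}+pb^2\big).\tag{9}$$

The atom appears in a batch with probability at most $(1+b)\mu$, and $w\le1/\mu$. Hence $\mathbb EZ\le ap\,(1+\frac43(1+b)^2)$. This proves (9) when $|b|>1/2$. It also proves (9) for small atoms, which have $\mu\le1$ and $p\le4a/m^2$.

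Now let $|b|\le1/2$. A large atom has $\mathbb EZ\le ap\,e^{-\mu}$ and $p\le4a\mu^2/m^2$, which gives (9).

For a medium atom, concavity of $1-e^{-x}$ yields

$$|\mathbb Ef|=\Big|1-\frac{1-e^{-(1+b)\mu}}{1-e^{-\mu}}\Big|\le|b|,\qquad\mathbb Ef^2\le e^{-\mu/2}+\frac3{2\xi}.$$

By (6), $\mathbb EZ\le apb^2+\theta^2(2e^{-\mu}+\frac92\xi^{-2})$. The last term is at most $3ap\,e^{-\mu}$, by (7). It is also at most $(a/m)^2(2\mu^2+\frac92)e^{-\mu}$, because $\theta\le a\mu/m$. This proves (9).

**Upper bounds.** Assume $\chi^2(R\|P)\le cp^*$ with $c\le1/4$, so that $r(q^*)\ge p^*/2$. Consider a round satisfying (4) with $t=T$ and $C\ge10$. With probability at least $0.99$ the pilot contains $q^*$, and then $a=a_2=K\ell_j/\tau$.

Since $\Phi(T)\le c\tau$, some $k$ satisfies

$$\sum_{i\le k}e^{-Tp_i}\le(c\tau T)^2/\ell,\qquad\sum_{i>k}p_ie^{-Tp_i}\le c\tau.$$

Summing (9) therefore gives $\sum_q\mathbb EZ_q\le O(a)(Kc^2+c)\tau$. The negative part of $\sum_qZ_q$ has mean at most $\mathbb E\prod_qE_q\le1$. By (3),

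$$\mathbb E\max\{U,0\}\le2\tau/K+O(Kc^2+c)\,\tau\le\tau/10$$

for $K\ge40$ and small enough $c$. The round thus stops with probability at least $0.89$, and (c) follows from the argument at (4).

For (b), run a single round with $m=10T$, using only $a_2$ and with $\ell$ in place of $\ell_j$. This policy is robustly sound. It stops with probability at least $0.89$, and it uses at most $30m$ draws with probability at least $0.9$. ∎

### Corollary 2.1

Taking $k=0$ and $k=N(x)$ in $\Phi$ gives the first two bounds.

At $m=\Gamma_0(2x)$, the atoms lighter than $1/m$ have total mass at most $2ex<6x$, and there are at most $m$ other atoms. Hence $N(6x)\le\Gamma_0(2x)$.

Finally, suppose $\Phi(m)\le x$ with minimizer $k$, and put $m'=xm^2/\ell$. Since $p_ie^{-m'p_i}\le1/m'$,

$$\sum_ip_ie^{-(m+m')p_i}\le\frac1{m'}\sum_{i\le k}e^{-mp_i}+x\le2x.$$

Let $m$ decrease to $\Gamma(x)$. ∎

### Theorem 3 (Inexact PAC-MAP)

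Constants here may depend on $F,k,p^*,\varepsilon,\delta$.

**Upper bound.** Let $g(x)=\sum_ig_ix^i$ attain $\lambda_k$, and define $\gamma>0$ by $(1-p^*)\lambda_k=\tau-3\gamma$. Take $a=\ell/\gamma$ and $m=LN^{1-1/(2k)}$ for a large constant $L$. Put $\mu=m\beta$.

Give each atom with oracle value $\beta$ the score

$$f(i)=i!\,g_i/\mu^i\quad(i\le k),\qquad f(i)=0\quad(i>k).$$

Give every other atom the score $\mathbf 1[i=0]$. For the first kind of atom, $\theta f^2=O(L^{-2k})\le1/4$. Draw two batches and stop if $\hat p\ge(1-\varepsilon)U$. By Lemma 2, this policy is robustly sound.

Let $W'_q=r(q)/\beta$. By the law of large numbers, with probability tending to one the $W'_q$ are uniformly bounded and $\beta\sum_qg(W'_q)^2\le\tau-2\gamma$. Given such weights,

$$\mathbb Ef(X_q)=e^{-\mu W'_q}g(W'_q),\qquad\mathbb Ef(X_q)^2=O(\mu^{-k}).$$

By (6), the sum of $Z_q$ over the $N$ light atoms has mean at most $a(\tau-2\gamma)+O(L^{-2k})$ and variance $O(L^{-2k})$. For large $L$, it is at most $a(\tau-\gamma)$ with probability at least $0.9$.

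The mode is drawn with probability tending to one, and then contributes zero. On these events (3) gives $U\le\tau$, so the policy stops. With probability tending to one it uses at most $3m$ draws.

**Matching moments.** Fix $\eta$ with $\tau/(1-p^*)<\eta<\lambda_{k-1}$. We claim that some finitely supported law $F'$ on $[0,\infty)$ has $F'(\{0\})\ge\eta$ and shares the first $2k-1$ moments of $F$.

Consider all vectors $(z,m_1,\dots,m_{2k-1})$ for which some finitely supported law on $[0,\infty)$ has these moments and mass at least $z$ at zero. They form a convex set. If the claim fails, a hyperplane weakly separates the desired vector from this set.

Evaluating the separating inequality at point masses gives a number $\alpha\ge0$ and a polynomial $H$ of degree at most $2k-1$, not both zero, with

$$H(x)\ge\alpha\mathbf 1[x=0]\ \text{ on }[0,\infty),\qquad\mathbb E_FH(W)=\alpha\eta.$$

Since $F$ has infinite support, $\alpha=0$ would force $H=0$. We may therefore take $\alpha=1$.

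A polynomial that is nonnegative on $[0,\infty)$ has the form $H_0+xH_1$, where $H_0,H_1$ are sums of squares (Pólya and Szegő, 1976, Part VI, Problem 45). Leading terms cannot cancel, so the polynomials squared in $H_0$ have degree at most $k-1$. Hence

$$\eta\ge\mathbb E_FH_0(W)\ge\lambda_{k-1}H_0(0)\ge\lambda_{k-1}.$$

This contradiction proves the claim.

**Lower bound.** Give the mode a Poisson count of mean $mp^*$, and each light atom a Poisson count of mean $\mu W_q$, where $\mu=m\beta$. Given the weights, these counts form a batch from $R$.

Expand the Poisson probabilities as power series. The laws of one count under $F$ and $F'$ differ in total variation by at most

$$\sum_{d\ge2k}\frac{(2\mu)^d}{d!}\,\big|\mathbb E_FW^d-\mathbb E_{F'}W^d\big|=O(\mu^{2k}).$$

For $m=c'N^{1-1/(2k)}$ with $c'$ small, the two batches therefore differ by at most $0.1$.

Under $F'$, the atoms of weight zero have total mass above $\tau$ with probability tending to one. Moving that mass onto one of them turns every stop into an error. So under $F$, a robustly sound policy stops within the batch with probability at most $\delta+0.1+o(1)$. The batch has at least $m/2$ draws with probability tending to one. Hence $t^*_F\ge m/2$ for large $N$. ∎

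### Adaptive policies

Simulate the adaptive policy for $t$ steps by a purely random one, as follows. Apply a private random permutation to the labels, and answer every oracle call at an undrawn label with zero. If the output is undrawn, return a drawn atom instead, making one draw if necessary.

Suppose both the target and the sampler are supported within the support of $p$. The simulation is then faithful unless a call or the output hits an undrawn label in that support. Until this happens, those labels are uniformly placed among at least $2^n-t$ untouched positions. A hit therefore has probability at most $(t+1)N/(2^n-t)\le\delta/100$.

The simulation errs with probability at most $1.01\delta$ on such pairs, and these are the only pairs used in Lemma 3. When $R=P$, it stops within $t$ draws with probability at least $0.499$. The proofs of Thms. 1(b) and 2(a) absorb both changes, since $\sqrt{1.01}\cdot0.355<0.36$ and their remaining margins exceed $0.001$. ∎
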